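# The Approximation Threshold of the Utility-Privacy Trade-off under Total Variation Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data $Y$ is to be disclosed while the leakage about a latent variable $X$, measured by the average total variation distance, is kept below $\epsilon\in(0,1)$. Rassouli and Gündüz expressed the largest mutual information that can be disclosed as a linear program whose size may be exponential. Let $k=\min\{|\mathcal X|,|\mathcal Y|\}$ and

$$\Gamma_\epsilon(k)=2\ln\frac{(1-\epsilon)\ln k}{\epsilon}+2-\ln(8\pi).$$

It is shown that: i) a linear program with at most $|\mathcal X||\mathcal Y|$ variables determines the trade-off to within $\Gamma_\epsilon(k)+o(1)$ nats; ii) for every fixed $\eta>0$ and large $k$, a mapping that meets the privacy constraint exactly and loses at most $\Gamma_\epsilon(k)+\eta$ nats is computable in deterministic polynomial time; iii) a loss of $\Gamma_\epsilon(k)-\eta$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

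## I. Introduction

Data shared in exchange for a service often says something about attributes that its owner would prefer to hide. A common remedy is to release a randomized version $U$ of the available data $Y$, chosen to be informative about $Y$ and nearly independent of the private variable $X$. When the data are records or time series, the alphabets are large, and the cost of finding a good mapping becomes part of the problem.

Rassouli and Gündüz [1] proposed to measure the leakage by

$$T(X;U)=\frac12\sum_u p_U(u)\,\|p_{X|u}-p_X\|_1 .$$

They solved the trade-off in closed form for binary $Y$. Their main result [1, Theorem 2] is that, for all finite alphabets, the trade-off is a linear program (LP) when utility is measured by mutual information, minimum mean-square error (MMSE), or probability of error. The variables of this LP are indexed by the vertices of up to $2^{|\mathcal X|}$ polytopes, and they point out the resulting exponential cost.

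Related trade-offs include the privacy funnel [2] and perfect privacy [3]. The strong functional representation lemma [4] gives a logarithmic additive guarantee, but for mappings that observe $X$; see [5] for bounds with and without such access. Two hardness results are recent. Bruno and Vaccaro [6] prove that the privacy funnel is NP-hard to approximate within an additive error that is inverse-quadratic in the alphabet size. Coban, Shkel and Telatar [7] prove that it is NP-complete to decide whether $H(Y|X)$ can be disclosed under perfect privacy. Neither treats a positive total variation budget, and neither excludes a small constant additive error.

This paper determines how much mutual information must be given up when the LP of [1] is replaced by a polynomial-time computation. First, we give a small LP and a mapping that lose at most $\Gamma_\epsilon(k)+o(1)$ nats (Theorems 1 and 2). Then, we show that this loss is optimal, including its constant term (Theorem 3). Finally, we give polynomial-size programs for the other two utility measures (Theorem 4).

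Several ingredients come from earlier work. Truncating a likelihood ratio and sampling a codebook is the method of channel resolvability [8], and codebooks of several sizes appear in [9]. The closest precursors of Theorem 1 are the bounds of Yang, Schaefer and Poor [10, Lemmas 2, 4 and 5], which use the hockey-stick divergence with a single threshold for hashing to a fixed alphabet. Here the threshold is random and depends on $Y$, which permits a comparison with every privacy mapping. The reduction uses Feige's partition systems [11] and color permutations as in [12] (see also [7]). A factor $1/\sqrt{2\pi c}$ of the kind that produces our constant also governs maximum $c$-fold coverage [13].

**Notations.** Logarithms are natural, and $H_b$ is the binary entropy function. We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. The point mass at $y$ is $\mathbf 1_y$. The Wasserstein distance $W_1(A,B)$ is the supremum of $|\mathbb Ef(A)-\mathbb Ef(B)|$ over 1-Lipschitz functions $f$. Inputs to algorithms are rational numbers written in binary.

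## II. System model and preliminaries

Let $(X,Y)$ have finite alphabets and positive marginals, and let $k=\min\{|\mathcal X|,|\mathcal Y|\}$. A mapping $p_{U|Y}$, with $X-Y-U$ a Markov chain, is *feasible* if $T(X;U)\le\epsilon$. Over feasible mappings, define

$$m_\epsilon=\max I(Y;U),\qquad M_\epsilon=\min\mathbb E[(Y-U)^2],\qquad E_\epsilon=\min\Pr\{Y\ne U\}.$$

Finite alphabets for $U$ suffice, and post-processing $U$ does not increase $T$ [1, Proposition 1 and Theorem 3].

For $\gamma\ge1$, let

$$r(x,y)=\frac{p_{X,Y}(x,y)}{p_X(x)p_Y(y)},\qquad h_y(\gamma)=\sum_xp_X(x)\big(r(x,y)-\gamma\big)^+ .$$

Thus $h_y(\gamma)$ is the hockey-stick divergence between $p_{X|y}$ and $p_X$.

**Definition 1.** Let

$$\Lambda_\epsilon=\min\big\{\mathbb E[\ln K]\ :\ \mathbb E[h_Y(K)]\le\epsilon\big\},\tag{1}$$

where $K\ge1$ takes finitely many values and is jointly distributed with $Y$.

One can think of $K$ as the length of a list in which $Y$ is hidden.

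**Lemma 1.** In (1), it suffices to let $K$ take values in $\mathcal B_y=\{1\}\cup\{r(x,y):r(x,y)>1\}$ when $Y=y$. Hence (1) is an LP with at most $|\mathcal X||\mathcal Y|$ variables and $|\mathcal Y|+1$ constraints besides nonnegativity. Moreover,

$$\Lambda_{\epsilon-\theta}\le\Lambda_\epsilon+\frac\theta\epsilon\ln k,\qquad 0<\theta\le\epsilon.\tag{2}$$

*Proof.* The function $h_y$ vanishes from $\max\mathcal B_y$ onwards, so larger values of $K$ can be lowered. It is affine between consecutive points of $\mathcal B_y$, while $\ln$ is concave. A value between two such points can therefore be split between them, preserving its mean, at no cost. Since $\sum_xp_X(x)r(x,y)=1$, we have $|\mathcal B_y|\le|\mathcal X|$.

Next, $K_0=\max_xr(x,Y)$ satisfies $h_Y(K_0)=0$ and

$$\mathbb E\ln K_0\le\ln\mathbb EK_0=\ln\sum_y\max_xp_{Y|X}(y|x)\le\ln k.$$

Using $K_0$ with probability $\theta/\epsilon$, and a minimizer of (1) otherwise, gives (2). ∎

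## III. The utility-privacy trade-off in polynomial time

We start with a bound that holds for all alphabet sizes and all privacy levels.

**Theorem 1.** Let $\epsilon\in(0,1)$ and $\ell=\max\{2,\ln k\}$. Then

$$H(Y)-\Lambda_\epsilon-2\ln\frac\ell\epsilon-3\ \le\ m_\epsilon\ \le\ H(Y)-\Lambda_\epsilon.\tag{3}$$

A feasible mapping whose utility is at least the left side can be computed deterministically in time polynomial in the input length and $1/\epsilon$.

*Proof.* **Converse.** Take a feasible mapping and write $q_u=p_{Y|u}$. For nonnegative numbers $a_y$, we have $(\sum_ya_y-1)^+\ge\sum_y(a_y-1)^+$. Therefore

$$\frac12\|p_{X|u}-p_X\|_1=\sum_xp_X(x)\Big(\sum_yq_u(y)r(x,y)-1\Big)^+\ge\sum_{y:\,q_u(y)>0}q_u(y)\,h_y\Big(\frac1{q_u(y)}\Big).$$

Averaging over $u$ shows that $K=1/q_U(Y)$ is admissible in (1). Hence $H(Y|U)=\mathbb E\ln K\ge\Lambda_\epsilon$.

**The mapping.** Fix $\theta\in(0,\epsilon]$, $\alpha\in(0,1]$ and integers $c\ge1$, $j\ge2$. Take a minimizer for $\Lambda_{\epsilon-\theta}$ as in Lemma 1, and round it up to a power of $1+\alpha$. The result $K$ satisfies

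$$\epsilon'\triangleq\mathbb Eh_Y(K)\le\epsilon-\theta,\qquad\mathbb E\ln K\le\Lambda_\epsilon+\frac\theta\epsilon\ln k+\ln(1+\alpha).$$

For each $\gamma$ with $P_\gamma=\Pr\{K=\gamma\}>0$, set

$$n_\gamma=\lceil c\gamma P_\gamma\rceil,\qquad w_\gamma=\frac{P_\gamma}{n_\gamma}\le\frac1{c\gamma}.$$

Let $U=(Y_{\gamma,i})_{\gamma,\,i\in[n_\gamma]}$ be a $j$-wise independent array with $Y_{\gamma,i}\sim p_{Y|K=\gamma}$, and put

$$q_U=\sum_{\gamma,i}w_\gamma\mathbf 1_{Y_{\gamma,i}}.$$

This is a random probability vector with mean $p_Y$. Hence $p_{U|Y}(u|y)=p_U(u)q_u(y)/p_Y(y)$ is a mapping, and its posteriors are the vectors $q_u$.

**Utility.** Merging atoms does not increase entropy, and $1/w_\gamma\le c\gamma+1/P_\gamma$. By Jensen's inequality,

$$H(q_u)\le\mathbb E\ln K+\sum_\gamma P_\gamma\ln\Big(c+\frac1{\gamma P_\gamma}\Big)\le\mathbb E\ln K+\ln\Big(c+\sum_\gamma\frac1\gamma\Big).$$

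Summing the geometric series gives

$$H(Y|U)\le\Lambda_\epsilon+\frac\theta\epsilon\ln k+\ln(1+\alpha)+\ln\Big(c+1+\frac1\alpha\Big).\tag{4}$$

**Leakage.** Define

$$A_x=\sum_{\gamma,i}w_\gamma\min\{r(x,Y_{\gamma,i}),\gamma\},\qquad\mu_x=\mathbb EA_x=\mathbb E\min\{r(x,Y),K\}.$$

The terms of $A_x$ are pairwise independent and lie in $[0,1/c]$. Also $\mathbb E\,r(x,Y)=1$. Consequently,

$$\mu_x\le1,\qquad\operatorname{Var}A_x\le\frac{\mu_x}c,\qquad\sum_xp_X(x)\mu_x=1-\epsilon'.\tag{5}$$

Splitting $r=\min\{r,\gamma\}+(r-\gamma)^+$ yields

$$T(X;U)=\sum_xp_X(x)\,\mathbb E\Big(\sum_{\gamma,i}w_\gamma r(x,Y_{\gamma,i})-1\Big)^+\le\epsilon'+\sum_xp_X(x)\,\mathbb E(A_x-1)^+.\tag{6}$$

By (5), $\mathbb E(A_x-1)^+\le\frac12\mathbb E|A_x-\mu_x|\le1/(2\sqrt c)$.

Choose $\alpha=1$, $j=2$, a rational $\theta\in[4\epsilon/(3\ell),\,2\epsilon/\ell]$, and $c=\lceil1/(4\theta^2)\rceil$. Then $T(X;U)\le\epsilon$, and (4) gives

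$$H(Y|U)-\Lambda_\epsilon\le2+\ln\Big(6+\frac1{2\theta^2}\Big)\le2+\ln\Big[\Big(\frac32+\frac9{32}\Big)\frac{\ell^2}{\epsilon^2}\Big]\le2\ln\frac\ell\epsilon+2.6 .$$

**Running time.** The constraints of the LP are rational. Approximating the logarithms in its objective preserves feasibility and costs an arbitrarily small constant. Since $K\le2/p_Y(Y)$, we have $\mathbb EK\le2|\mathcal Y|$. The array thus has $n\le2c|\mathcal Y|+|\mathcal X||\mathcal Y|$ entries.

Its law is constructed by the method of Koller and Megiddo [14]. Append the entries one at a time, each independently of the previous ones. After each step, replace the law by a basic feasible solution, supported within the current support, of the equations that prescribe the joint law of every set of at most $j$ entries. There are at most $(1+n|\mathcal Y|)^j$ equations. Their coefficients are $0$ or $1$, and their right sides are products of at most $j$ given probabilities. For fixed $j$, the support size and the bit lengths therefore stay polynomial. ∎

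**Remark 1.** Releasing $Y$ with probability $\epsilon$, and an erasure symbol otherwise, shows that $m_\epsilon\ge\epsilon H(Y)$. For fixed $\epsilon$, the mapping of Theorem 1 therefore obtains a fraction $1-o(1)$ of the optimal utility whenever $k\to\infty$ and $H(Y)/\ln\ln k\to\infty$.

The next theorem, proved in Appendix A, sharpens the analysis of the same mapping.

**Theorem 2.** Fix $\epsilon_0<1$ and $\eta>0$. There is $k_0$ such that, for every pair with $k\ge k_0$ and every $\epsilon\in(0,\epsilon_0]$,

$$m_\epsilon\ge H(Y)-\Lambda_\epsilon-\Gamma_\epsilon(k)-\eta.\tag{7}$$

A feasible mapping whose utility is at least the right side can be computed deterministically in time polynomial in the input length and $1/\epsilon$. The degree of the polynomial depends on $\epsilon_0$ and $\eta$.

**Remark 2.** The form of the loss is explained by the identity

$$\Gamma_\epsilon(k)=\min_{c>0}\Big\{\ln c+\frac{\ln k}\epsilon\cdot\frac{1-\epsilon}{\sqrt{2\pi c}}\Big\}.$$

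Lengthening the lists by a factor $c$ costs $\ln c$ nats and leaves an excess leakage of about $(1-\epsilon)/\sqrt{2\pi c}$. By (2), leakage can be bought back at the price $(\ln k)/\epsilon$.

## IV. Optimality of the approximation

An algorithm has *loss* $\Delta(k)$ if, for all pairs with sufficiently large $k$, it returns a number in $[m_\epsilon-\Delta(k),\,m_\epsilon]$. An algorithm that returns a feasible mapping within $\Delta(k)$ of optimal supplies such a number, up to an arbitrarily small rounding error.

**Theorem 3.** Fix $\epsilon\in(0,1)$ and $\eta>0$, with $\epsilon$ rational in ii) and iii).

i) There are pairs with arbitrarily large $k$ for which $m_\epsilon\le H(Y)-\Lambda_\epsilon-\Gamma_\epsilon(k)+\eta$.

ii) No polynomial-time algorithm has loss $\Gamma_\epsilon(k)-\eta$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

iii) No polynomial-time algorithm has constant loss, unless $\mathrm P=\mathrm{NP}$.

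The following three subsections prove this theorem.

### A. A coloring game

There is a constant $\phi\in(0,1/6]$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\phi$ of the edges monochromatic [15]. Call graphs of the second kind *far*. The complete graph on four vertices is far.

Let $G$ be a graph with $n\ge6$ edges and no isolated vertices, and let $\mathcal V$ be the set of $t$-tuples of edges. A *label* $a$ of $v\in\mathcal V$ gives, separately in each coordinate, two different colors to the endpoints of the edge. Each $v$ has $6^t$ labels. Let $\mathcal Z$ be the set of all pairs $(v,a)$, and let $\mathcal C=[3]^t$.

In the game, $v$ is uniform, and $w$ consists of a uniformly chosen endpoint of each edge of $v$. One player sees $v$ and answers with a label $a$. The other sees $w$ and answers with $b\in\mathcal C$. They win if $b$ equals the tuple $a|_w$ of colors that $a$ gives to $w$.

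For a far graph and $t=1$, the value of the game is at most $1-\phi/2$. By the parallel repetition theorem [16], there is a constant $\kappa>0$ such that the value for a far graph is at most $e^{-\kappa t}$ for every $t$.

### B. From the game to a joint distribution

Fix a power of two $D$ and an integer $j\ge4$. Draw $w$ from its marginal in the game. Then draw $v_1,\dots,v_D$ independently from the conditional law of $v$ given $w$. Call $\psi=(w,v_1,\dots,v_D)$ a *star*.

Independently, let $\omega=(\omega_b)_{b\in\mathcal C}$ be $j$-wise independent and uniform on $[D]$. Random polynomials of degree less than $j$ over a binary field provide such a vector on at most $(2D3^t)^j$ sample points. Put $X_0=(\psi,\omega)$.

Given $X_0$, draw $b$ uniformly from $\mathcal C$ and set $v=v_{\omega_b}$. Draw $a$ uniformly among the $2^t$ labels of $v$ with $a|_w=b$, and put $Z=(v,a)$. The pair $(w,v)$ has the law of the game and is independent of $b$, so $Z$ is uniform on $\mathcal Z$. Moreover,

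$$\frac{p_{Z|X_0}(v,a\mid\psi,\omega)}{p_Z(v,a)}=|\mathcal V|\sum_{i=1}^D\mathbb 1\{v_i=v,\ \omega_{a|_w}=i\}\le|\mathcal V|.\tag{8}$$

For a probability vector $q$ on $\mathcal Z$, let $d(q)$ be the total variation distance between $\sum_zq(z)p_{X_0|z}$ and $p_{X_0}$. Let $\rho_i=|\mathcal V|\sum_aq(v_i,a)$, and let $g_i$ be the law of $a|_w$ when $a\sim q(\cdot|v_i)$. Where $q(\cdot|v)$ is undefined, fix it arbitrarily. By (8),

$$d(q)=\frac12\mathbb E|F-1|,\qquad F=\sum_{b\in\mathcal C}\rho_{\omega_b}\,g_{\omega_b}(b).\tag{9}$$

The main step is the following inequality, proved in Appendix B.

**Proposition 1.** For every $\eta>0$ there are $D$, $j$ and $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$ and the game has value at most $\lambda^{-4}$, then every $q$ satisfies

$$H(q)+\big(\lambda+3D\ln|\mathcal Z|\big)\,d(q)\ \ge\ \ln|\mathcal V|+2\ln\lambda+2-\ln(8\pi)-\eta.\tag{10}$$

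### C. Proof of Theorem 3

We prove the claims with $5\eta$ in place of $\eta$. Take $D,j,\lambda_0$ from Proposition 1. There is a constant $C$, depending only on $D$ and $j$, such that $|\mathcal Z|,|\mathcal X_0|\le n^{Ct}$. Let $N=n^{At}$, where $A\ge C$ is a large integer constant.

Let $R$ be uniform on $[N]$ and independent of $(X_0,Z)$. Using disjoint alphabets for $R$ and $X_0$, and an independent coin, define

$$Y=(Z,R),\qquad X=\begin{cases}R&\text{with probability }\epsilon,\\X_0&\text{with probability }1-\epsilon.\end{cases}$$

Then $N\le k\le2N$, and for rational $\epsilon$ the joint distribution can be written down in time $n^{O(t)}$. For every mapping, $X_0-Z-U$ is a Markov chain, so

$$T(X;U)=\epsilon\,T(R;U)+(1-\epsilon)\,\mathbb E\,d(p_{Z|U}).\tag{11}$$

**Colorable graphs.** Fix a proper 3-coloring $\chi$. For each $(v,a)$, exactly one $t$-tuple $\Pi$ of color permutations carries the colors that $\chi$ gives to $v$ into $a$. Release $U=(R,\Pi)$.

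Given $U$, the tuple $v$ is uniform and determines $a$. For this posterior, every $\rho_i$ equals $1$, and every $g_i$ is the point mass at $\Pi(\chi(w))$. Thus $F\equiv1$ in (9), and the mapping is feasible by (11). Hence

$$m_\epsilon\ge H(Y)-\ln|\mathcal V|.\tag{12}$$

**Far graphs.** Take any feasible mapping, and let $J=N/(|\mathcal Z|\ln^2N)$, which exceeds $1$ for large $A$. Define

$$\mathcal R_u=\{i\in[N]:\ p_{R|Z,U}(i|z,u)\ge1/J\text{ for some }z\}.$$

This set has at most $J|\mathcal Z|$ elements, so its prior probability is at most $1/\ln^2N$. Markov's inequality, applied to $-\ln p_{R|Z,U}(R|Z,U)$, gives $\Pr\{R\notin\mathcal R_U\}\le H(R|Z,U)/\ln J$. Therefore

$$1-T(R;U)\le\frac{H(R|Z,U)}{\ln J}+\frac1{\ln^2N}.$$

By (11) and feasibility, the left side is at least $\frac{1-\epsilon}\epsilon\mathbb E\,d(p_{Z|U})$. With $\lambda^*=\frac{1-\epsilon}\epsilon\ln J$, the chain rule gives

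$$H(Y|U)\ge\mathbb E\big[H(p_{Z|U})+\lambda^*d(p_{Z|U})\big]-\frac1{\ln N}.\tag{13}$$

Put $\lambda_1=\frac{1-\epsilon}\epsilon\ln k$. We have $\ln|\mathcal Z|\le(C/A)\ln N$ and $\ln N\ge A$. We can thus fix $A$, independently of $n$ and $t$, so that

$$\lambda^*-3D\ln|\mathcal Z|\ge e^{-\eta}\lambda_1,\qquad1/\ln N\le\eta.$$

Combining (10) and (13), whenever $\lambda_0\le\lambda\le e^{-\eta}\lambda_1$ and $4\ln\lambda\le\kappa t$, we obtain

$$m_\epsilon\le H(Y)-\ln|\mathcal V|-\big(2\ln\lambda+2-\ln(8\pi)-2\eta\big).\tag{14}$$

For $\lambda=e^{-\eta}\lambda_1$, the expression in parentheses is $\Gamma_\epsilon(k)-4\eta$. Note also that $\lambda_1=\Theta(t\ln n)$.

**Conclusion.** For i), take the complete graph on four vertices and let $t\to\infty$. Then $\lambda=e^{-\eta}\lambda_1$ is eventually allowed in (14). By (8), $r(x,y)\le|\mathcal V|$ for $x\in\mathcal X_0$, and the remaining symbols have total probability $\epsilon$ under every $p_{X|y}$. The constant $K=|\mathcal V|$ is thus admissible in (1), so $\Lambda_\epsilon\le\ln|\mathcal V|$. This proves i).

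For ii), take $t=\lceil5\kappa^{-1}\ln\ln n\rceil$. The same $\lambda$ is allowed for large $n$. By (12) and (14), an algorithm with loss $\Gamma_\epsilon(k)-5\eta$ distinguishes colorable graphs from far graphs in time $n^{O(\log\log n)}$.

For iii), let $\lambda$ be an arbitrarily large constant and $t=\lceil4\kappa^{-1}\ln\lambda\rceil$. The reduction now takes polynomial time, and the gap between (12) and (14) is an arbitrarily large constant. ∎

**Remark 3.** The threshold persists for vanishing budgets. The constant $A$ can be chosen uniformly over $\epsilon\le\epsilon_0<1$, and $k$ does not depend on $\epsilon$. Fix $\zeta\in(0,1)$, and let $\epsilon(k)$ be rational, computable in time polynomial in $k$, and satisfy $\exp(-(\ln k)^{1-\zeta})\le\epsilon(k)\le\epsilon_0$. With $t=\lceil(\ln n)^{1/\zeta}\rceil$, we get $\ln\lambda_1=O(t^{1-\zeta^2})=o(t)$, so (14) still applies. A polynomial-time algorithm with loss $\Gamma_{\epsilon(k)}(k)-\eta$ would then put NP in quasi-polynomial time.

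## V. MMSE and probability of error

The other two trade-offs of [1] admit small programs by elementary arguments.

**Theorem 4.** For every $\epsilon\ge0$, $E_\epsilon$ is the value of an LP with $O(|\mathcal Y|(|\mathcal X|+|\mathcal Y|))$ variables and constraints. If $\mathcal Y\subset\mathbb R$, then for every integer $L\ge1$ there is an LP with $O(L|\mathcal Y|(|\mathcal X|+|\mathcal Y|))$ variables and constraints whose value lies in $[M_\epsilon,(1+1/L)M_\epsilon]$.

*Proof.* For a fixed output alphabet, both objectives are linear in $p_{U|Y}$, and

$$T(X;U)=\frac12\sum_{x,u}\Big|\sum_y\big(p_{X,Y}(x,y)-p_X(x)p_Y(y)\big)p_{U|Y}(u|y)\Big|.$$

One auxiliary variable for each absolute value gives an LP. For $E_\epsilon$, post-processing allows us to take $\mathcal U=\mathcal Y$.

For $M_\epsilon$, divide each interval between consecutive points of $\mathcal Y$ into $L$ equal parts, and use the resulting grid as the output alphabet. Take an optimal $U$. By post-processing, we may assume $\mathbb E[Y|U]=U$. Round $U$ to a nearest grid point $U'$.

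Suppose $u$ lies between consecutive points $y<y'$, at distance $s$ from the nearer one. Since $(Y-y)(Y-y')\ge0$,

$$\operatorname{Var}[Y|U=u]\ge(u-y)(y'-u)\ge\frac{s(y'-y)}2.$$

The rounding error is at most both $s$ and $(y'-y)/(2L)$, so its square is at most $\operatorname{Var}[Y|U=u]/L$. Hence

$$\mathbb E(Y-U')^2=\mathbb E(Y-U)^2+\mathbb E(U-U')^2\le(1+1/L)M_\epsilon,$$

and $U'$ is feasible. ∎

## VI. Conclusions

For mutual information utility and total variation leakage, we have shown that: i) an LP of polynomial size determines the trade-off to within $\Gamma_\epsilon(k)+o(1)$ nats; ii) a feasible mapping comes within any fixed constant of this guarantee in deterministic polynomial time; and iii) no polynomial-time method improves it by a constant, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. Under the weaker assumption $\mathrm P\ne\mathrm{NP}$, we have excluded only constant losses. The approximability of $m_0$ and the exact complexity of $M_\epsilon$ are not settled here.

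## Appendix A: Proof of Theorem 2

We use Goldstein's form of the mean central limit theorem [17]. If $\xi_i$ are independent and centered, with total variance $\sigma^2>0$, and $\mathcal N$ is standard normal, then

$$W_1\Big(\sum_i\xi_i,\ \sigma\mathcal N\Big)\le\frac1{\sigma^2}\sum_i\mathbb E|\xi_i|^3\le\max_i\|\xi_i\|_\infty.\tag{15}$$

The following lemma transfers it to limited independence by the method of moments.

**Lemma 2.** There are numbers $\nu_j\to0$ with the following property. Let $S=\sum_i\xi_i$ be a finite sum of centered, $j$-wise independent variables, with $j\ge2$, $|\xi_i|\le s$ and $\sigma^2=\operatorname{Var}S\le s^2$. For an index set $\mathcal I$, put $\sigma_{\mathcal I}^2=\sum_{i\in\mathcal I}\operatorname{Var}\xi_i$. Then

$$\mathbb ES^+\le\frac\sigma{\sqrt{2\pi}}+\max_i\|\xi_i\|_\infty+\nu_js,\tag{16}$$

$$\mathbb E|S-z|\ge\sqrt{\frac2\pi}\,\sigma_{\mathcal I}-\max_{i\in\mathcal I}\|\xi_i\|_\infty-\nu_js\qquad\text{for all }z\in\mathbb R.\tag{17}$$

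*Proof.* Scale so that $s=1$. Let $\tilde S$ be the sum of fully independent variables with the same marginals. Let $\nu_j\le2$ be the supremum of $W_1(S,\tilde S)$ over all sums satisfying the hypotheses.

Suppose $\nu_j\not\to0$. Then there are sums $S_j$, with $j\to\infty$ along a subsequence, for which $W_1(S_j,\tilde S_j)$ is bounded away from zero. Since $e^z\le1+z+z^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm\tilde S_j}\le e$. Along a further subsequence, $\tilde S_j$ therefore converges in law and in all moments. The limit has a finite exponential moment and is determined by its moments.

The first $j$ moments of $S_j$ and $\tilde S_j$ agree, so $S_j$ converges in law to the same limit. The second moments are bounded, so both sequences converge in $W_1$. This is a contradiction.

It remains to prove (16) and (17) for $\tilde S$, without the term $\nu_js$. The first follows from (15). For the second, condition on the terms outside $\mathcal I$, apply (15), and use $\mathbb E|\sigma_{\mathcal I}\mathcal N-z'|\ge\sqrt{2/\pi}\,\sigma_{\mathcal I}$ for every $z'$. ∎

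Now use the mapping from the proof of Theorem 1. We claim that, for every $x$,

$$\mathbb E(A_x-1)^+\le\frac{\mu_x}{\sqrt{2\pi c}}+\frac{\nu_j+2c^{-1/4}}{\sqrt c}.\tag{18}$$

If $1-\mu_x\ge c^{-1/4}$, the inequality $(z-a)^+\le z^2/(4a)$ for $a>0$, together with (5), bounds the left side by $c^{-3/4}/4$. Otherwise, apply (16) to $A_x-\mu_x$ with $s=c^{-1/2}$. The left side is then at most $1/\sqrt{2\pi c}+1/c+\nu_j/\sqrt c$, and $1\le\mu_x+c^{-1/4}$ gives (18).

Insert (18) into (6) and use (5). The resulting bound increases with $\epsilon'\le\epsilon-\theta$, so

$$T(X;U)\le\epsilon-\theta+\frac{1-\epsilon+\theta}{\sqrt{2\pi c}}+\frac{\nu_j+2c^{-1/4}}{\sqrt c}.\tag{19}$$

Fix a rational $\alpha\in(0,\min\{1,\eta/4\}]$, and then $j$ with $\sqrt{2\pi}\,\nu_j<\alpha(1-\epsilon_0)$. Choose a rational $\theta$ and an integer $c$ with

$$\theta=(1+o(1))\frac{2\epsilon}{\ln k},\qquad c=(1+o(1))\frac{(1+\alpha)^2(1-\epsilon)^2}{2\pi\theta^2}.$$

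Here and below, $o(1)$ refers to $k\to\infty$ and is uniform in $\epsilon\le\epsilon_0$. The last two terms of (19) add up to at most

$$\theta\left(\frac{1+\sqrt{2\pi}\,\nu_j/(1-\epsilon_0)}{1+\alpha}+o(1)\right),$$

which is less than $\theta$ for large $k$. The mapping is therefore feasible. By (4),

$$H(Y|U)-\Lambda_\epsilon\le2+\ln(1+\alpha)+\ln c+o(1)=\Gamma_\epsilon(k)+3\ln(1+\alpha)+o(1).$$

Since $3\ln(1+\alpha)\le3\eta/4$, this proves (7), with room for rounding the objective of the LP. The parameters $j$ and $\alpha$ are constants and $c=O(\epsilon^{-2}\ln^2k)$, so the running time is bounded as in Theorem 1. ∎

## Appendix B: Proof of Proposition 1

Fix $\alpha\in(0,1/2)$ with $2\ln\frac{1+\alpha}{1-\alpha}<\eta$. Choose a power of two $D\ge1/\alpha$, and then $j\ge4$ with

$$2\sqrt{D(D+3)}\,\nu_j\le\alpha.\tag{20}$$

Asymptotic notation refers to $\lambda\to\infty$ and is uniform in $G$, $t$ and $q$. Write

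$$d=d(q),\qquad d_\psi=\frac12\mathbb E\big[|F-1|\,\big|\,\psi\big],\qquad H_\psi=\frac1D\sum_iH(g_i).$$

By (9), $d=\mathbb Ed_\psi$.

**Step 1: The marginal of $v$.** Let $\bar\rho=\frac1D\sum_i\rho_i=\mathbb E[F|\psi]$, so that $\mathbb E|\bar\rho-1|\le2d$. Given $w$, the $\rho_i$ are i.i.d., with mean $\rho_w=\mathbb E[\bar\rho|w]$. By Jensen's inequality, $\mathbb E|\rho_w-1|\le2d$ and

$$\mathbb E|\rho_1-\rho_w|\le\mathbb E\Big|\sum_i(\rho_i-\rho_w)\Big|=D\,\mathbb E|\bar\rho-\rho_w|\le4Dd.$$

Hence $\tau\triangleq\frac12\mathbb E|\rho_1-1|\le3Dd$.

Since $v_1$ is uniform, $\tau$ is the total variation distance between $q$ and $\tilde q(v,a)=q(a|v)/|\mathcal V|$. Fano's inequality, applied to a maximal coupling, gives

$$H(q)\ge H(\tilde q)-\tau\ln|\mathcal Z|-H_b(\tau).$$

Also $H(\tilde q)\ge\ln|\mathcal V|+\mathbb EH_\psi$, because $g_i$ is an image of $q(\cdot|v_i)$. The left side of (10) is thus at least

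$$\ln|\mathcal V|+\mathbb E[H_\psi+\lambda d_\psi]-H_b(\tau).\tag{21}$$

If $\lambda d\ge2\ln\lambda$, then (10) follows, since $-\ln2>2-\ln(8\pi)$. We may therefore assume that $d\le2\lambda^{-1}\ln\lambda$. In particular, $H_b(\tau)=o(1)$.

**Step 2: Good stars.** Let the first player draw a label from $q(\cdot|v)$. Let the second draw a fresh $v'$ given $w$, draw $a'$ from $q(\cdot|v')$, and answer $a'|_w$. They win with probability $\mathbb E\langle g_1,g_2\rangle$, which is thus at most $\lambda^{-4}$.

Call a star *good* if, for all $i\ne i'$,

$$|\rho_i-1|\le\lambda^{-1/2},\qquad\langle g_i,g_{i'}\rangle\le\lambda^{-3},\qquad d_\psi\le\lambda^{-9/10}.$$

By Markov's inequality, a star is good with probability $1-O(\lambda^{-1/10}\ln\lambda)$. In Steps 3 and 4, a good star is fixed and expectations are over $\omega$.

**Step 3: Large atoms carry little mass.** Let $\xi_b$ be the centered version of $\rho_{\omega_b}g_{\omega_b}(b)$. Put $S=\sum_b\xi_b=F-\mathbb EF$ and $\sigma^2=\operatorname{Var}S$. For $\mathcal I\subseteq\mathcal C$, let

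$$\beta_{\mathcal I}^2=\frac1D\sum_i\sum_{b\in\mathcal I}g_i(b)^2.$$

Expanding the variances gives

$$\sigma_{\mathcal I}^2=\sum_{b\in\mathcal I}\Big[\frac1D\sum_i\rho_i^2g_i(b)^2-\frac1{D^2}\Big(\sum_i\rho_ig_i(b)\Big)^2\Big]\ge\Big(1-\frac1D\Big)(1-\lambda^{-1/2})^2\beta_{\mathcal I}^2-4\lambda^{-3}.$$

For large $\lambda$, it follows that

$$\sigma_{\mathcal I}\ge(1-\alpha)\beta_{\mathcal I}-2\lambda^{-3/2}.\tag{22}$$

Each $\xi_b$ is a function of a uniform variable on $[D]$, so $\|\xi_b\|_\infty^2\le D\operatorname{Var}\xi_b$. By 4-wise independence,

$$\mathbb ES^4\le3\sigma^4+\sum_b\mathbb E\xi_b^4\le(D+3)\sigma^4.$$

Hölder's inequality then gives $\mathbb E|S|\ge\sigma/\sqrt{D+3}$. Since $\mathbb E|S|\le2\mathbb E|F-1|=4d_\psi$,

$$\sigma\le4\sqrt{D+3}\,d_\psi.\tag{23}$$

By (22) and (23), $\beta_{\mathcal C}^2=O(\lambda^{-9/5})$. From now on, let

$$\mathcal I=\{b:\max_ig_i(b)\le\lambda^{-3/2}\},\qquad\mu=\frac1D\sum_i\sum_{b\in\mathcal I}g_i(b).$$

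Then

$$1-\mu\le\sum_{b\notin\mathcal I}\max_ig_i(b)\le\lambda^{3/2}D\beta_{\mathcal C}^2=O(\lambda^{-3/10}).\tag{24}$$

**Step 4: Entropy against leakage.** Apply (17) with $s=\sqrt D\,\sigma$ and $z=1-\mathbb EF$. For $b\in\mathcal I$ we have $\|\xi_b\|_\infty\le2\lambda^{-3/2}$. By (20) and (23), $\nu_js\le2\alpha d_\psi$. Hence

$$2(1+\alpha)d_\psi\ge\sqrt{2/\pi}\,\sigma_{\mathcal I}-2\lambda^{-3/2}.$$

Together with (22), this gives

$$d_\psi\ge c_\alpha\beta_{\mathcal I}-O(\lambda^{-3/2}),\qquad c_\alpha=\frac{1-\alpha}{(1+\alpha)\sqrt{2\pi}}.$$

On the other hand, Jensen's inequality gives

$$H_\psi\ge\frac1D\sum_i\sum_{b\in\mathcal I}g_i(b)\ln\frac1{g_i(b)}\ge\mu\ln\frac\mu{\beta_{\mathcal I}^2}.$$

The function $\mu\ln(\mu/\beta^2)+c_\alpha\lambda\beta$ is minimized over $\beta>0$ at $\beta=2\mu/(c_\alpha\lambda)$. Using (24), every good star therefore satisfies

$$H_\psi+\lambda d_\psi\ge\mu\ln\frac{e^2c_\alpha^2\lambda^2}{4\mu}-o(1)=2\ln\lambda+2-\ln(8\pi)-2\ln\frac{1+\alpha}{1-\alpha}-o(1).$$

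The remaining stars contribute nonnegatively to (21). Discarding them lowers the average of this bound by $O(\lambda^{-1/10}\ln^2\lambda)=o(1)$. By the choice of $\alpha$, (10) holds for all sufficiently large $\lambda$. ∎
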